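# ON THE LENGTH OF SIMPLE EXPERIMENTS THAT DECODE AUTOMATA WITH AN UNKNOWN NUMBER OF STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzdin' proved that one adaptive experiment of length $O(k^C)$, with $C$ unspecified, decodes most Mealy automata on any given transition graph, even when the number $k$ of states is unknown. For fixed alphabets with $a\ge2$ inputs and $b\ge2$ outputs, put $\gamma=(\log_b a)/a$. We prove that every $C>2+2\gamma$ is attainable and that no $C<2+\gamma$ is. For binary alphabets the best exponent therefore lies between $5/2$ and $3$. The bounds concern the length of the experiment, not computing time.

All automata below are finite initial Mealy automata with a fixed input alphabet $X$ of $a\ge2$ letters and a fixed output alphabet of $b\ge2$ letters. The **graph** of an automaton is its diagram without the outputs.

An **algorithm** $\Omega$ is a deterministic effective procedure that feeds letters to an unknown automaton, reads the outputs, and finally names an automaton. It cannot reset the unknown automaton and is told nothing about its size. It **decodes** that automaton if the named one realizes the operator of the state in which the experiment ends. It decodes **uniformly with frequency** $1-\varepsilon$ if, for every graph, it decodes at least the fraction $1-\varepsilon$ of the automata with that graph. We write $\Omega^*(k)$ for the greatest length of its experiment on automata with $k$ states, decoded or not.

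Barzdin' [1] (see also [2]) showed that frequency $1-\varepsilon$ is compatible with $\Omega^*(k)\le C_\varepsilon k^C$, but did not compute $C$. The closest later work is that of Freund et al. [3], who use the same random labelling of an arbitrary graph but predict outputs along a random walk. Exact identification without resets has been achieved with counterexamples [4], in time polynomial in the cover time [5], and with pebbles [6]. Random labels with queries from the initial state are studied in [7], and learning random automata from labelled words in [8]. We know of no earlier value of $C$, and no superquadratic lower bound, for the problem of [1].

Put
$$B=b^a,\qquad \gamma=\log_B a=\frac{\log_b a}{a}<0.53 .$$

**Theorem 1.** *For all $\varepsilon,\eta>0$ there is an algorithm $\Omega$ that decodes uniformly with frequency $1-\varepsilon$ and satisfies $\Omega^*(k)\le Ck^{2+2\gamma+\eta}$, where $C=C(a,b,\varepsilon,\eta)$.*

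**Theorem 2.** *Let $0<\varepsilon<1$. Every algorithm that decodes uniformly with frequency $1-\varepsilon$ satisfies $\Omega^*(k)\ge c\,k^{2+\gamma}/(\log k)^{1+\gamma}$ for all large $k$, where $c=c(a,b,\varepsilon)>0$. This holds even if the algorithm is told $k$.*

Thus the exponent $3.06$ suffices for all alphabets, and the best exponent tends to $2$ as either alphabet grows. We do not close the gap between $2+\gamma$ and $2+2\gamma$.

The main obstacle is that the graph may be arbitrarily large. A union bound over all its states is then useless, and a walk steered by the outputs may be led to places where the labels are atypical. We therefore define a walk that depends on the graph alone, and show that an algorithm seeing only outputs can follow it.

Several tools are borrowed. Prediction by majority and the probabilistic choice of input words occur in [1]; for the latter see also [9]. Naming states by their responses comes from [3, 4], and the bookkeeping of strong components from [10]. The choice of a stable scale in Lemma 4 and the stopping rule in the proof of Theorem 1 are in the spirit of [11] and [12], respectively. Theorem 2 uses combination locks, as in [13, 14].

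Fix a graph and choose its outputs independently and uniformly. The state reached from $q$ by a word $w$ is $qw$. The **record** of $w$ from $q$ is $w$ together with the output word. The **label** $\lambda(q)\in\{0,\dots,B-1\}$ encodes the $a$ outputs at $q$. Words are ordered by length and then lexicographically. A word $y$ is **canonical** for $v$ if no earlier word leads from $v$ to $vy$. Prefixes of canonical words are canonical.

For a formal integer combination $\xi$ of states, define $\xi w$ and $\lambda(\xi)$ by linearity. Let $d_m(\xi)$ be the dimension of the rational span of the $\xi w$ with $|w|<m$. We say that $\xi$ **vanishes to depth** $m$ if $\lambda(\xi w)=0$ for all these $w$.

A linear system of rank $d$ in the labels holds with probability at most $B^{-d}$, because $d$ of the unknowns are determined by the others. If $d_m(\xi)<m$, the spans have stopped growing, so vanishing to depth $m$ implies vanishing to every depth. Hence
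$$\mathbf P(\xi\text{ vanishes to depth }m\text{ but not to every depth})\le B^{-m}.\tag{1}$$

Fix $0<\delta<1/100$ and let $K$ be a large integer. Logarithms without a base are binary. Let $r$ be least with $B^r\ge K^{1+5\delta}$, and put
$$\ell=\lceil\log^2K\rceil,\qquad A=a^r=O(K^{\gamma+3\delta}).$$
The notation $\tilde O$ hides powers of $\log K$ depending on $a,b,\delta$. A state is **small** if fewer than $4r$ states are reachable from it. We write $p\approx q$ if $p=q$, or if $p$ and $q$ are small and equivalent.

**Lemma 1.** *One can compute words $V,U_1,\dots,U_n$ of length $\tilde O(A)$, with $n=\tilde O(A)$, such that the following holds. Put $\#=V^{K!}$ and $U=\#U_1\#U_2\cdots\#U_n\#$. Let $p,q$ be states of any graph.*

*a) The probability that $V$ has the same record from $p$ and $q$ while $pV\not\approx qV$ is at most $2B^{-r}$.*

*b) The corresponding probability for $U$ is at most $2B^{-2r}$.*

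*c) Let $Z$ be a fixed finite or infinite word. With probability at least $1-b^{-\ell/2}$, every prefix $Z'$ that has the same record from $p$ and $q$, and on which the two walks together use more than $\ell$ edges, satisfies $pZ'=qZ'$.*

*Proof.* For c), take the shortest prefix that uses more than $\ell$ edges. If the walks have not merged, equality of the records equates the output of each used edge with that of a different edge. These equations have rank at least $\ell/2$.

For a) and b), let $d=r$ and $d=2r$, respectively, and choose $a^d\ell^7$ independent random blocks from $X^d$. For $d=r$ their concatenation is $V$. For $d=2r$, group them into words $U_i$ of $A$ blocks each, and treat $\#$ as an extra letter.

In a graph with at most $\ell^3$ vertices, some vertex starts at least $a^d\ell^4$ blocks. The probability that a given vertex does so and that these blocks miss a given word is at most $e^{-\ell^4}$. There are only $\exp O(\ell^3\log\ell)$ choices of graph, initial vertex, vertex and word. So the blocks can be fixed, by exhaustive search, such that every such walk has a vertex from which every word of $X^d$ is read.

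Suppose the walks from $p$ and $q$ do not merge. If they use more than $\ell$ edges, apply c). Otherwise they pass through at most $\ell^3$ pairs of states. Then there is a pair $(p',q')$ from which every word of $X^d$ is read, and equality of the records makes $p'-q'$ vanish to depth $d$. If $d_d(p'-q')\ge d$, this has probability at most $B^{-d}$.

If $d_d(p'-q')<d$, vanishing makes $p'$ and $q'$ equivalent. The pairs $(p'w,q'w)$ then generate a congruence with fewer than $d$ non-singleton classes, containing fewer than $2d$ states in all. If a singleton class were reachable from the class of $p'$, it would be reachable by a word shorter than $d$, and the walks would merge. Hence $p'$ and $q'$ are small, and the final states are related by $\approx$. ∎

We now describe the walk to be followed. The **run** from $t$ reads $U$, and the states reached at the ends of the factors $\#$ are its **anchors**. The run stops at its $(\ell+1)$st different anchor, or at the end of $U$. Its final state is $\varphi(t)$.

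The **excursion** from $t$ consists of the runs from $t,\varphi(t),\varphi^2(t),\dots$. The cycle of $\varphi$ into which it falls is the **station** of $t$. When a station is first found, by the excursion from $t$, it is given the **base** $\varphi^{K!}(t)$.

Stations will be joined by arcs. The strong components of the resulting digraph are **clusters**. Each cluster has a **root**, which is the base of one of its stations.

The **plan** from a given state begins with the excursion from that state and continues in stages. Let $v$ be the root of the current cluster. A stage takes in increasing order the words $z=yx$, with $y$ canonical for $v$ and $x\in X$, resuming where the last stage with root $v$ left off. For each $z$ it goes to $vz$ and makes the excursion.

* If the station found is in the current cluster, it returns to $v$ and continues.
* Otherwise it adds an arc, marked $z$, from the station of $v$ to the station found, and the stage ends. A new station forms its own cluster. An old station has a path of arcs to the station of $v$, so clusters merge. The merged cluster keeps the root of its part with most stations, the oldest in case of a tie. The plan moves to the root of the resulting current cluster.

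The plan **ends** if the words for $v$ are exhausted. All states reachable from $v$ have then been visited, and their stations are in the current cluster.

We cut the plan off when it has visited $K/2$ states or reaches a small state. In the latter case let $Q_0$ be the set reachable from that state; otherwise $Q_0$ is empty. The **field** consists of the visited states and $Q_0$. It has at most $K$ states, and *neither the plan nor the field depends on the labels*.

Inside $Q_0$ the algorithm will continue to follow the same instructions, with $\approx$ in place of equality. This continuation does depend on the labels, so we include all states of $Q_0$ in the union bounds. Below, equality of visited states is understood as $\approx$. Before $Q_0$ is entered this is ordinary equality.

Call $v$, and the states $vz$ for the words $z$ taken so far, **scanned** from $v$. Let $n_v$ be their final number. There are at most $2K$ stages, since each finds a station or merges clusters. Except for the last state of a stage, a state scanned from $v$ has its station in the cluster of $v$. A cluster loses its root only in a merger that at least doubles its number of stations. Consequently
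$$\sum_v n_v=O(K\log K).\tag{2}$$

**Lemma 2.** *With probability $1-\tilde O(K^{-5\delta})$, an algorithm seeing only outputs can carry out or repeat any excursion of the plan, identify its station, and move to the root of the resulting current cluster. It visits the same states as the plan. This costs $\tilde O(KA)$ letters per excursion, and a further $\tilde O(K^2A^2)$ letters for all excursions together.*

*Proof.* Exclude the exceptional events of Lemma 1b), and of Lemma 1c) with $Z=U$ and $Z=VVV\cdots$, for all pairs in the field. Exclude the event of Lemma 1a) for the following $\tilde O(K)$ pairs:

* $(t,tV^j)$, with $t$ in the field and $j\le2\ell$;
* two anchors of the run from one state of the field;
* a state of the field and a state of $Q_0$.

The total probability excluded is $\tilde O(K^{-5\delta})$.

*Finding anchors.* Let $t_i=tV^i$, and let $\rho_i$ be the record of $V$ from $t_i$. Call $\ell+1$ consecutive, pairwise different records a *window*. There are two criteria for equality of states. First, $\rho_i=\rho_j$ with $|i-j|\le2\ell$ implies $t_{i+1}=t_{j+1}$. Second, by Lemma 1c), a window determines its final state wherever it occurs.

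By the first criterion, $\rho_i,\dots,\rho_{i+\ell}$ form a window whenever $t_{i+1},\dots,t_{i+\ell+1}$ are distinct. So if the sequence $(t_i)$ takes $m$ values, one of the criteria reveals a repetition within $m+\ell+1$ readings of $V$. All the $\rho_i$ are then known. The period is the least shift at which a criterion applies for large $i$, and $t\#$ is reached in at most $m$ more readings. We perform every $\#$ in this abridged way.

Anchors are periodic points of $V$, on which $V$ is injective. Hence two anchors of a run coincide exactly when $V$ has the same record from them. The record of a run thus shows which anchors coincide and where the run stops.

*Recognizing runs.* The *key* of a run is its record up to the first anchor by which $\ell+1$ different records of $V$ have appeared in the factors $\#$. If this never happens, the run reads all of $U$, and its key is its whole record.

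A key determines the rest of the record and the state $\varphi(t)$. In the first case, two runs with the same key have merged by Lemma 1c), and their stopping time is read from the record. In the second case apply Lemma 1b).

Every $\#$ in a key except the last needs only $O(\ell)$ readings of $V$. So reading a key costs $\tilde O(A^2+KA)=\tilde O(KA)$. If the key is new, we complete the run and store it, at cost $\tilde O(KA^2)$. A key is a function of the starting state, so there are at most $K$ keys.

We stop the excursion at the first key seen before. Its remainder visits no new state. Each stored key has a known successor, and the cycles of keys correspond to the stations. The station, and the base of a new station, are therefore known.

*Returning.* Consider the known route that follows runs to the base of the present station, and then follows a simple path of arcs to the root. Each arc contributes its word $z$ and the runs leading to the next base. The route has $O(K)$ runs, because different stations have disjoint sets of keys leading to them. The words $z$ have total length $O(K\log K)$ by (2), because an arc from $v$ has $|z|\le n_v$.

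Shorten the route in three steps.

1. In each run, delete the portions between equal anchors. At most $\ell+1$ factors $\#$ and $\ell+1$ words $U_i$ remain.
2. Replace each $\#$ by the shortest power $V^j$ that the two criteria show to have the same effect. In the notation above $j\le m+\ell$, so all but $O(\ell)$ of these $j$ readings complete a window.
3. Delete the portions of the route between the ends of equal windows. There are at most $K$ different windows, so $\tilde O(K)$ readings of $V$ remain.

Only closed loops have been deleted, and the resulting route has length $\tilde O(KA)$. ∎

The algorithm does not know which words are canonical. To **test** a word is to apply it from the root and make the excursion.

**Lemma 3.** *There is a rule for choosing words to test, in increasing order for each root $v$, such that with probability $1-\tilde O(K^{-5\delta})$ every word taken by the plan is tested, and every other test passes only through states already scanned from $v$. There are $\tilde O(KA)$ tests in all, of words of length $\tilde O(K)$. The rule runs out of words only when the plan has ended, and then it does run out. The same holds for the continuation inside $Q_0$.*

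*Proof.* Before each test from $v$, predict the output on the last letter of the word. Use a plurality vote among the automata with $2^j$ states that agree with the last outputs of the earlier tests from $v$, where $j$ is least such that these exist. If the prediction for $yx$ is wrong, *mark* $y$. A nonempty word $z$ is tested if $|z|\le r+1$, or if it has a marked prefix $y$ with $2\le|z|-|y|\le r+1$.

Suppose $z$ is the first untested word of the form $yx$ with $y$ canonical. Its $r$ prefixes of lengths $|z|-r-1,\dots,|z|-2$ are canonical and unmarked. Their $ar$ one-letter extensions were all tested and correctly predicted. Each extension is the earliest word whose walk from $v$ ends with its last edge, so the output on that edge is independent of the data used for the prediction. For fixed $v$ and $z$, the event thus has probability at most $b^{-ar}=B^{-r}$.

Sum this over the $O(K\log K)$ pairs $(v,z)$ of the plan, and over all pairs with $v\in Q_0$ and $z=yx$, $y$ canonical. Outside the resulting event, all these words are tested. A tested word $y'x$ with $y'$ not canonical leads to the same state as an earlier word $yx$ with $y$ canonical. Its prefixes also lead to scanned states. So it contributes no new state or arc.

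The tests from $v$ agree with an automaton having $n_v$ states. Each wrong prediction at least halves the set of voters, and there are $2^{O(n\log 2n)}$ automata with $n$ states. Hence there are $O(n_v\log K)$ marks. Each mark causes $O(A)$ tests and increases the greatest length of a tested word by at most $r$. The assertions now follow from (2). ∎

Once the plan has ended, the algorithm can return to the last root after any word. It remains to identify the operator there with few such returns.

**Lemma 4.** *Let at most $K$ states be reachable from a fixed state $v$, and put $F(z)=\lambda(vz)$. There is a deterministic procedure which, with probability $1-\tilde O(K^{-2\delta})$, finds the operator realized at $v$ by asking for $\tilde O(KA)$ values $F(z)$ with $|z|\le2K$.*

*Proof.* A *$\sigma$-machine* is a Moore machine with at most $\sigma$ states and integer outputs of modulus less than $B$. There are $2^{O(\sigma\log2\sigma)}$ of them. For a suitable constant $C$, the following holds with probability at least $1-1/K$, for all reachable $p,q$ and all $m,\sigma$. If a $\sigma$-machine computes $\lambda(pw)-\lambda(qw)$ for $|w|<m$, then
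$$d_m(p-q)\le C(\sigma\log2\sigma+\log K).\tag{3}$$
Indeed, for each pair and machine it suffices to consider the least $m$ violating (3), for which the equations hold with probability at most $B^{-d_m(p-q)}$.

Assume (3). The zero machine gives an integer $R=O(\log K)$ such that $d_m(p-q)\le R$ whenever $p-q$ vanishes to depth $m$. In particular, vanishing to depth $R+1$ implies equivalence.

We ask for $F$ on the empty word and then determine it on the words of length $n=1,\dots,2K$, in lexicographic order. Any automaton with at most $K$ states that agrees with these values realizes the required operator [13].

Given $n$, let $D$ be the set of words $u$ with $|u|<n$ for which no earlier $u'$ satisfies $F(u'w)=F(uw)$ whenever $|uw|<n$. This set is known, is closed under prefixes, and consists of canonical words. A *border word* is a one-letter extension of a word of $D$ that is not in $D$. Each word of length $n$ has exactly one border prefix $u$.

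Let $u'$ be an earlier word that agrees with $u$ in the above sense, and put $m=n-|u|$. If $m>R$, the values $F(uw)=F(u'w)$ with $|w|=m$ are already known. If $m<r$, we ask for all of them. There are at most $aK(R+1)$ possible pairs $(u,m)$ with $m\le R$. It therefore suffices to treat the case $r\le m\le R$ with $\tilde O(A)$ questions.

*References.* Call any word $c$ earlier than $u$ a *reference*. The values $F(cw)$ are known for $|w|\le m$, and $g_c(w)=F(uw)-F(cw)$ is known for $|w|<m$. Let $\Pi(c)$ be the set of nonzero combinations $vuw-vcw$ with $|w|\le m$, and put $\pi(c)=|\Pi(c)|$. Let $\sigma(c)$ be the least size of a machine computing $g_c$ for $|w|<m$. Thus $\pi(c)$ is independent of the labels, whereas $\sigma(c)$ is known to the procedure.

The set $\Pi(c)\cup\{0\}$ gives a machine, so $\sigma(c)\le\pi(c)+1$. Also $\pi(c)\le4(a+1)d_m(vu-vc)^2$, since the nonzero combinations with $|w|<m$ involve at most $2d_m(vu-vc)$ states. With $s_j=\lceil\log K\rceil^{3^j}$, (3) gives
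$$\pi(c)<s_j\ \Longrightarrow\ \sigma(c)\le s_j\ \Longrightarrow\ \pi(c)<s_{j+1}.\tag{4}$$

Call $c$ *bad* if some difference of two members of $\Pi(c)\cup\{0\}$ vanishes to depth $r$ but not to every depth. By (1), this has probability at most $(\pi(c)+1)^2B^{-r}$.

If $c$ is not bad and $\pi(c)<s$, then $O(sA)$ questions determine $g_c$ for $|w|\le m$. To see this, note that the functions $w'\mapsto g_c(ww')$ with $|w|\le m$ number at most $s$, and are distinguished by their values for $|w'|<r$. Search breadth first from the empty word, asking for these values and keeping a word only when they are new. Extend kept words only while their length is at most $m-r$. By induction, every word of length at most $m-r+1$ has a known kept word, no longer than itself, with the same function. This gives all the required values. Denote this search, abandoned if it keeps more than $s$ words, by $P_s(c)$.

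*Choosing a reference.* Let $W(y,i,j)$ be the set of references $c=yw$ with $|w|\le iR$ and $\pi(c)<s_j$. Define $W'(y,i,j)$ in the same way with the condition $\sigma(c)\le s_j$. Put
$$S_i=\{y\text{ canonical}:W(y,i,i)\ne\varnothing\},\qquad S_i'=\{y\in D:W'(y,i+1,i)\ne\varnothing\}.$$
The sets $W,S_i$ are independent of the labels, and the sets $W',S'_i$ are known. We claim that
$$S_i'\subseteq S_{i+1},\qquad |S_i|\le(aR+1)|S_i'|.\tag{5}$$

The inclusion follows from (4). For the inequality, let $u_1$ be a border word that agrees with the earlier word $u_1'$. Consider its canonical extensions $u_1w$ of length less than $n$. The combinations $vu_1w-vu_1'w$ are linearly independent, because in each the second state has an earlier canonical word than the first. So there are at most $R$ such extensions. Sending $y\in S_i$ to its longest prefix in $D$ therefore removes at most $R$ letters and is at most $(aR+1)$-to-one. By (4) the image lies in $S_i'$, which proves (5).

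Since $\sigma(u')=1$, the canonical word of $vu'$ belongs to $S_1$. The sets $S_i$ increase and have at most $K$ elements. Hence some $i\le I=\lceil1/\delta\rceil$ satisfies $|S_{i+1}|\le K^\delta|S_i|$. For $y\in S_i'$, the sets $W(y,i+1,j)$ with $j\ge i+1$ are nonempty, increasing, and of size $K^{O(1)}$. So for a constant $J$ there is $j=j(y)$, with $i+1\le j\le J$, such that
$$|W(y,i+1,j+1)|\le K^\delta|W(y,i+1,j)|.$$

Define a known distribution $\nu$ as follows. Choose $i\le I$ and $j\le J$ uniformly, then $y$ uniformly in $S_i'$, then $c$ uniformly in $W'(y,i+1,j)$. If a set is empty, nothing is chosen. Define also a measure $\mu$ by summing, over $i\le I$ and $j\le J$, the laws obtained by choosing $y$ uniformly in $S_{i+1}$ and $c$ uniformly in $W(y,i+1,j+1)$. This measure is independent of the labels, has mass at most $IJ$, and is supported on references with $\pi(c)<s:=s_{J+1}$.

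Under $\nu$, the indices $i$ and $j(y)$ found above are chosen with probability $1/(IJ)$. By (4) and (5), the conditional law of $c$ is then at most $(aR+1)K^{2\delta}\mu$.

The expected $\mu$-measure of the bad references is $\tilde O(B^{-r})$. By Markov's inequality, with probability $1-\tilde O(K^{-2\delta})$ that measure is at most $K^{-3\delta}$ for all possible pairs $(u,m)$ at once. In that case, $P_s(c)$ succeeds for a set of references of $\nu$-measure at least $1/(2IJ)$.

*Removing the random choice.* On words of length at most $m$, the unknown function $w\mapsto F(uw)$ has the form $F(cw)+g(w)$, with $c$ a reference and $g$ computed by an $s$-machine. This gives $K\,2^{O(s\log s)}$ candidates. Retain a candidate if, were it the true function, $P_s(c)$ would recover it for a set of references of $\nu$-measure at least $1/(2IJ)$. This test requires no questions, and the true function passes it.

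Greedy selection gives $\tilde O(1)$ references that include a successful one for every retained candidate. Perform $P_s(c)$ for each of them. One of the resulting functions is correct. Eliminate the others by repeatedly asking at a word where two survivors differ. The total is $\tilde O(A)$ questions. ∎

*Proof of Theorem 1.* The algorithm works in phases, with parameters $K_1$ and $K_{i+1}=\lceil K_i^{1/(1-5\delta)}\rceil$. Here $K_1$ is large in terms of $a,b,\varepsilon,\delta$.

A phase with parameter $K$ follows the plan from the current state, using Lemmas 2 and 3. If the tests for a root $v$ run out, it applies Lemma 4 at $v$. Each question takes $a$ tests, each followed by a return to $v$. The algorithm then names the operator found and halts.

Passing to the next phase needs care, because the next starting state must be nearly independent of the labels. Let $\kappa$ be the least number of states of an automaton that reproduces the entire record so far. Always $\kappa\le k$. For a positive integer $e$, let $2^{j(e)}$ be the largest power of $2$ dividing $e$, and put
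$$\theta(e)=K^\delta2^{-\delta j(e)/4}.$$
For $e\le K^4$ we have $1\le\theta(e)\le K^\delta$. While the plan is being followed, two rules can end the phase.

1. At the root, before each test of stage $e$, pass to the next phase if $\kappa\ge K^{1-4\delta}\theta(e)$.
2. Number the letters of each test as though every $\#$ were written out as $V^j$, with $j$ the least multiple of the period that is at least $2K$. If $\kappa$ reaches $K^{1-2\delta}$ during a test, perform the rest of it in this written-out form. From that moment, pass to the next phase after letter $e$ if $\kappa\ge K^{1-2\delta}\theta(e)$.

The initial excursion counts as a test. A written-out test has $\tilde O(K^2A^2)\le K^4$ letters. It occurs at most once in a phase, since rule 1 applies afterwards.

If a phase exceeds $K^{2+2\gamma+7\delta}$ letters, or an instruction cannot be carried out, the algorithm halts with an arbitrary answer.

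*Length.* Phase $i+1$ is entered only if $k\ge\kappa\ge K_i^{1-4\delta}$. Thus, for every labelling, the total length is
$$O\big(k^{(2+2\gamma+7\delta)/((1-4\delta)(1-5\delta))}\big).$$
For small $\delta$ this is the required bound.

*Comparing $\kappa$ with the number of visited states.* The output on an edge used for the first time is uniform given the past. So a fixed automaton reproduces the record through the first $n$ new edges with probability at most $b^{-n}$. Sum over automata of all sizes. With probability at least $1-\varepsilon/2$, the number of edges used is at all times $O(\kappa\log2\kappa+\log(1/\varepsilon))$.

Assume this event, and suppose that the earlier phases stayed in their fields. They visited at most $2K^{1-5\delta}$ states. The number $N$ of states visited in the present phase therefore satisfies, while $N\le K$,
$$N/\ell\le\kappa\le N+2K^{1-5\delta}.\tag{6}$$
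The two rules now give $N\le\ell K^{1-\delta}+1<K/2$. Hence the phase never reaches the cutoff at $K/2$ states.

*Counting starting states.* Fix the state in which a phase starts. Consider all executions, under all labellings, that follow its plan and satisfy (6). We claim that they can pass to the next phase in only $\tilde O(1)$ states. Fewer than $4r$ of these lie in $Q_0$.

For rule 1, the state is determined by the stage $e$. Fix $j$, and let $e$ be the first stage with $j(e)=j$ in which some such execution stops. By (6), the plan has visited at least $K^{1-4\delta}\theta(e)/2$ states by the end of that stage. In later stages, every such execution therefore has
$$\kappa\ge K^{1-4\delta}\theta(e)/(2\ell).$$
Let $\Delta$ be least with $2^{\delta\Delta/4}\ge2\ell$. No execution can then go beyond the next stage divisible by $2^{j+\Delta}$. So at most $2^\Delta+1=\tilde O(1)$ stages with this $j$ are possible, and $j$ takes $O(\log K)$ values.

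For rule 2, the test begins with $N\le\ell K^{1-3\delta}$, and the rule applies only when $N\ge K^{1-2\delta}/2$. It must therefore be the unique test in which the plan first reaches this number of states. The state is determined by the letter number $e$, and the preceding count applies with $K^{1-2\delta}$ in place of $K^{1-4\delta}$.

Abridgement cannot skip the decisive letter in this count. An omitted portion visits no new state, so by (6) the written-out form has begun before any omitted portion that contains that letter. This proves the claim.

Phase $i$ thus has a set of possible starting states that is independent of the labels. Since $i=O(\log\log K_i)$, its size is at most
$$\prod_{j<i}(\log K_j)^{O(1)}=K_i^{o(1)}.$$
For each of these states, exclude the exceptional events of Lemmas 2 and 3 for its plan. Exclude also that of Lemma 4 for the last root, if the plan ends, and for every state of $Q_0$. The total probability is at most $\sum_iK_i^{-\delta}\le\varepsilon/2$.

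Outside all the excluded events, induction shows that every phase follows its plan. It makes $\tilde O(KA)$ tests and questions, at $\tilde O(KA)$ letters each, and spends $\tilde O(K^2A^2)$ further letters. This is within its allowance. Only finitely many phases can be entered, so the last one halts with the correct operator. ∎

It remains to prove the lower bound. The graph will force every attempt to open a lock to cost about $k$ letters.

*Proof of Theorem 2.* Let $m$ be the largest power of $a$ with $m(\log k+3)\le k/2$. Put $h=\lfloor\log_B(m/H)\rfloor$, where the constant $H$ satisfies $e^{-H/40}<1-\varepsilon$.

Construct a random graph with $k$ vertices. Start with a complete $a$-ary tree with $m$ leaves, whose root is the initial state. For each leaf $i$, add vertices $p_{i,0},\dots,p_{i,h}$. The remaining vertices, at least $k/2$ of them, form a path $z_0,z_1,\dots$ along which every letter advances. Its last vertex leads to the root.

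For each leaf, independently, toss a fair coin and choose a uniform word $w_i\in X^h$. The coin decides whether all edges from the leaf go to $z_0$ or all go to $p_{i,0}$. For $j<h$, the $(j+1)$st letter of $w_i$ leads from $p_{i,j}$ to $p_{i,j+1}$. Every other edge from $p_{i,j}$, $0\le j\le h$, goes to $z_{j+1}$. All laps from the root back to the root have the same length, at least $k/2$. Each lap *probes* one leaf with one word of $X^h$.

Label the graph at random. Call leaf $i$ *plain* if it leads to $z_0$. Call it *special* if it leads to $p_{i,0}$ and
$$\lambda(p_{i,j})=\lambda(z_j)\quad(j<h),\qquad\lambda(p_{i,h})\ne\lambda(z_h).$$
Tell the algorithm the set $L$ of leaves that are plain or special, everything about the other leaves, and the labels of the tree and the path. Given this information, the leaves of $L$ are independently special with probability
$$p=\frac{\beta}{1+\beta},\qquad\beta=B^{-h}(1-B^{-1}),$$
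and their words $w_i$ are independent and uniform. For large $k$ we have $H/(4m)\le p\le1/2$.

A probe of $i\in L$ has predictable outputs unless $i$ is special and the word is $w_i$. After each probe, tell the algorithm whether this has happened and, if so, the label of $p_{i,h}$.

Suppose that $\Omega^*(k)\le kma^h/64$. Then at most $ma^h/16$ laps are begun, so at most $m/8$ leaves are probed with $a^h/2$ or more words. With probability $1-o(1)$ there are at least $m/3$ plain leaves. In that case at least $m/5$ leaves of $L$ have been probed with fewer than $a^h/2$ words and without success.

Given all the information received, these leaves are independently special, each with probability between $p/2$ and $1/2$. The probability of guessing all their types is at most
$$(1-p/2)^{m/5}\le e^{-H/40}.$$
A correct answer does determine these types. The position within the lap is known, so the answer gives the operator at the root. A leaf of $L$ is special exactly when some lap through it has outputs different from those of a plain leaf.

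For large $k$, the success probability averaged over our graphs is therefore less than $1-\varepsilon$. So it is less than $1-\varepsilon$ on one of them, a contradiction. Hence $\Omega^*(k)>kma^h/64$. Since $a^h\ge a^{-1}(m/H)^\gamma$ and $m$ is of order $k/\log k$, the theorem follows. ∎

## CITED LITERATURE

1. Ya. M. Barzdin', On decoding automata in the absence of an upper bound on the number of states, *Dokl. Akad. Nauk SSSR* 190 (1970).
2. B. A. Trakhtenbrot, Ya. M. Barzdin', *Finite Automata: Behavior and Synthesis*, North-Holland, 1973.
3. Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, L. Sellie, Efficient learning of typical finite automata from random walks, *Information and Computation* 138 (1997), 23–48.
4. R. L. Rivest, R. E. Schapire, Inference of finite automata using homing sequences, *Information and Computation* 103 (1993), 299–347.
5. D. Ron, R. Rubinfeld, Exactly learning automata of small cover time, *Machine Learning* 27 (1997), 69–96.
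6. M. A. Bender, A. Fernández, D. Ron, A. Sahai, S. Vadhan, The power of a pebble: exploring and mapping directed graphs, *Information and Computation* 176 (2002), 1–21.
7. D. Angluin, L. Becerra-Bonache, A. H. Dediu, L. Reyzin, Learning finite automata using label queries, *Proc. ALT*, 2009.
8. Y. Cheng, Polynomial-time learning of random automata from one label per word, arXiv:2611.32959, 2026.
9. R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, C. Rackoff, Random walks, universal traversal sequences, and the complexity of maze problems, *Proc. FOCS*, 1979.
10. H. N. Gabow, Path-based depth-first search for strong and biconnected components, *Information Processing Letters* 74 (2000), 107–114.
11. B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, Sample-efficient proper PAC learning with approximate differential privacy, *Proc. STOC*, 2021.
12. M. Saks, S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, *J. Comput. System Sci.* 58 (1999), 376–403.
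13. E. F. Moore, Gedanken-experiments on sequential machines, in *Automata Studies*, Princeton, 1956, 129–153.
14. M. P. Vasilevskii, Failure diagnosis of automata, *Kibernetika*, no. 4, 1973.
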